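# A Square-Root Law for Tuned Opponent-Exploitation Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe Exploitation Search (SES) replaces a whole-game robust response by a search of the current subgame, steered by one exploitation level. We determine how much of the best safe gain any method of this kind can keep, even when its level is tuned in hindsight. With $N$ subgames, no search that reads only the current subgame, and whose gain there is nondecreasing in the level, guarantees a share above $(2+o(1))/\sqrt N$. This holds with an exact equilibrium blueprint and an exact opponent model. A weighted quadratic penalty guarantees $2/(\sqrt N+1)$ on *public* instances, where the opponent has perfect information until play enters one of $N$ proper subgames and the blueprint is optimal in each. SES itself guarantees no positive share on these instances. We also show that a search which inspects $q$ subgames per play and uses $b$ tuned bits guarantees at most $\tilde O(\sqrt{qb/N})$. On public instances this is tight up to logarithms once $b$ exceeds a constant multiple of $\log N$. Any constant share requires $qb=\Omega(N)$.

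## 1 Introduction

Real-time search makes large imperfect information games tractable, because an agent refines its strategy only in the subgame it reaches [Burch et al., 2014, Brown and Sandholm, 2017]. Liu et al. [2022] brought this idea to opponent exploitation. Their Safe Exploitation Search (SES) mixes the gain against an opponent model with the subgame margin, using one **exploitation level** $\alpha$ throughout the game. It is proposed as a cheap substitute for restricted Nash response (RNR) [Johanson et al., 2007], which computes the optimal frontier between gain and exploitability by solving the whole game. They suggest comparing methods by the frontiers traced as the level varies, and they leave the choice of $\alpha$ open.

Suppose that this choice is made perfectly. How close to the RNR frontier can SES, or any redesign of it, come? We fix an exploitability budget and give the search its best setting within that budget. We call the fraction of the optimal gain that it then obtains its **share**.

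The table gives our worst-case bounds for public instances (Definition 3.1) with $N$ subgames. A search is *monotone* if it reads only the current subgame and raising $\alpha$ never lowers its gain there.

| Search | Achievable share | Cannot guarantee more than |
|---|---|---|
| SES, with the best $\alpha$ | – | $0$ |
| Monotone | $2/(\sqrt N+1)$ | $(2+o(1))/\sqrt N$ |
| Monotone, with random $\alpha$ | $2/(\sqrt N+1)$ | $O(\log N/\sqrt N)$ |
| $q$ inspections, $2^b$ settings | $\Omega\big(\sqrt{qb/(N\log N)}\big)$ | $O\big(\sqrt{qb/N}\,\log\frac N{qb}\big)$ |

The last row assumes $4\log_2(24N)\le b\le N/(16q)$.

The second row is sharp, including its constant. It is attained by a small change to the SES objective: square the safety term and weight it by a number computed from the trunk. Outside public instances, the same guarantee holds against the best refinement whose safety is certified by subgame margins.

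The impossibility results use exact values, an exact model and unlimited computation. The loss arises because a subgame cannot tell how many other subgames draw on the same exploitability budget.

## 2 Related work

**Search in imperfect information games.** Resolving, maxmargin and reach subgame solving limit the exploitability of a refinement [Burch et al., 2014, Moravčík et al., 2016, Brown and Sandholm, 2017]. SES adds an opponent model to maxmargin search, and its bounds compare the result with an equilibrium strategy. OX-Search [Ge et al., 2024] exploits subject to being no more exploitable than play without adaptation. Our benchmark is the best refinement with the same budget.

**Opponent exploitation.** This benchmark is the $\varepsilon$-safe best response of McCracken and Bowling [2004], restricted to refinements. The closest earlier negative result is due to Milec et al. [2021]. They give small games in which the standard gadgets miss RNR strategies for every parameter value. We cover all local objectives and determine the size of the loss. Their own algorithm evaluates other subgames through a range-dependent value function, which counts as inspection in our model.

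Li and Huang [2026] tune the level of a whole-game restricted response against an exploitability budget. Li et al. [2024] bound the trade-off between opportunity and risk under untrusted beliefs. We know of no earlier bound on the share that applies to every tuned local search.

**Coordination by short signals.** A tuned setting is a broadcast from a fully informed coordinator, as in the coordination complexity of Cummings et al. [2016]. They prove an $\Omega(n/\rho^4)$-bit bound for $\rho$-approximate matching. They also solve separable convex programs by adding a quadratic regularizer and broadcasting one price per constraint. We study a different problem, in which the signal may be a single number and the recipients may read each other's inputs. The contrast between pricing a resource and rationing it goes back to Weitzman [1974].

**Tools.** Our weights form a diagonal John ellipsoid, obtained by the argument of Kiefer and Wolfowitz [1960]. Goemans et al. [2009] use such ellipsoids to approximate submodular functions. The sharp constant comes from the inequality of Buzano [1974]. Block search uses tree clustering [Frederickson, 1985] and proportional fairness [Kelly, 1997]. Theorem 5.3 uses a variant of the equal-revenue distribution from auction theory, and the conditioning argument of Göös et al. [2016] and Coretti et al. [2018]. We prove the versions that we need.

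## 3 Notations and background

Consider a finite two-player zero-sum game with perfect recall. Player P2 refines a blueprint $\sigma_2$ in a set $\mathbb S$ of $N$ disjoint imperfect information subgames. The rest of the game is the **trunk**. A refinement $\sigma_2'$ keeps $\sigma_2$ in the trunk and plays a sequence-form strategy $y_S$ in each $S\in\mathbb S$.

Let $S_{\rm top}$ be the set of P1's augmented infosets at the root of $S$. We assume that chance and $\sigma_2$ give each of them positive reach. Writing $CBV$ for P1's counterfactual best response value, put
$$d_I(y_S)=CBV^{y_S}(I)-CBV^{\sigma_2}(I).$$
This function is convex and piecewise linear.

An opponent model is a trunk strategy of P1. It reaches $I$ with probability $\hat\pi(I)$ and $S$ with probability $\hat\pi(S)$. As in SES, the **gain** of a refinement is $\sum_S\Gamma_S$, where
$$\Gamma_S(y_S)=-\sum_{I\in S_{\rm top}}\hat\pi(I)\,d_I(y_S).$$
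With exact blueprint values, SES maximizes
$$\alpha\,\Gamma_S/\hat\pi(S)-(1-\alpha)\max_{I\in S_{\rm top}}d_I. \tag{1}$$

An **instance** consists of these data and a budget $\varepsilon>0$. Let $\exp$ denote exploitability. A refinement is **safe** if $\exp(\sigma_2')\le\exp(\sigma_2)+\varepsilon$. The largest gain of a safe refinement is $\mathrm{OPT}$.

The **deficit** of $S$ is $z_S=\max\{0,\max_I d_I\}$, the negative part of its margin. For a pure trunk strategy $x$ of P1, let $\pi^x$ be its reach probabilities. Let $\ell(x)\ge0$ be the amount by which $x$, followed by best responses in the subgames, falls short of a best response to $\sigma_2$. Then
$$\exp(\sigma_2')-\exp(\sigma_2)=\max_x\Big[\sum_I\pi^x(I)d_I-\ell(x)\Big]\le R(z),$$
where
$$R(z)=\max_x\Big[\sum_S\pi^x(S)z_S-\ell(x)\Big]. \tag{2}$$
A refinement with $R(z)\le\varepsilon$ is **certified**. The largest certified gain is $\mathrm{OPT}^c$.

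**Definition 3.1.** An instance is *public* if:

1. The game begins with a tree in which P1's infosets are singletons.
2. The nonterminal leaves of this tree are nodes $e_S$, one for each $S\in\mathbb S$. Each is the root of a proper subgame (one that cuts no infoset) containing $S$.
3. The blueprint is an equilibrium strategy of each of these proper subgames.

Private deals and hidden moves below $e_S$ are unrestricted. In a public instance we measure the deficit at $e_S$. That is, $z_S$ is the rise in P1's best response value there, $x$ ranges over strategies in the initial tree, and $\pi^x(S)$ is the probability of reaching $e_S$. Then $R(z)$ equals the rise in exploitability, so $\mathrm{OPT}^c=\mathrm{OPT}$. Under either convention, $z_S$ is continuous, convex, nonnegative and zero at the blueprint.

**Definition 3.2.** A *search with $q$ inspections* knows the trunk, the blueprint in the trunk, all values $CBV^{\sigma_2}(I)$, the model, $\varepsilon$, and a *setting*. On reaching $S$, it reads $S$ and at most $q-1$ other subgames, chosen adaptively, and outputs $y_S$. It may use fresh private randomness and unlimited computation.

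A play reaches at most one subgame, so a randomized search is equivalent to the refinement given by its average outputs. When $\mathrm{OPT}>0$, the **share** of a search is the supremum of $\text{gain}/\mathrm{OPT}$ over its safe settings, or $0$ if it has none. The setting may thus depend on the entire game.

A search is **monotone** if $q=1$, its settings are $\alpha\in[0,1]$, and every $\Gamma_S$ is nondecreasing in $\alpha$. SES is monotone. Indeed, suppose that $(f,g)$ and $(f',g')$ maximize $\alpha f+(1-\alpha)g$ at levels $\alpha<\alpha'$. Eliminating either coordinate from the two optimality inequalities gives
$$f'\ge f,\qquad g'\le g. \tag{3}$$
Some restriction on the settings is necessary, since one unrestricted real number can encode a whole optimal strategy.

## 4 Method

### 4.1 Quadratic Exploitation Search

Define $a^x_S=\pi^x(S)/(\varepsilon+\ell(x))$, and choose weights
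$$m\in\arg\max\Big\{\prod_Sm_S\;:\;m\in\operatorname{conv}\big\{\big((a^x_S)^2\big)_{S\in\mathbb S}\big\}_x\Big\}. \tag{4}$$
They depend only on the trunk, the blueprint's trunk strategy and values, and the budget. They need no update when the opponent model changes.

Quadratic Exploitation Search (QES) maximizes
$$\alpha\,\Gamma_S(y_S)-(1-\alpha)\,m_S\,z_S(y_S)^2. \tag{5}$$
Ties go first to larger gain and then to smaller deficit.

**Theorem 4.1.** *(achievable share) QES is monotone. In every instance, the levels at which its output is certified form an interval $[0,\alpha^*]$, and its gain at $\alpha^*$ is at least*
$$\frac{2}{\sqrt N+1}\,\mathrm{OPT}^c.$$
*In particular, its share on public instances is at least $2/(\sqrt N+1)$.*

Appendix B.1 contains the proof. A linear penalty lets one subgame spend the whole budget before a slightly less profitable subgame spends any. Under (5), the marginal price of risk rises with the risk that the subgame has already taken.

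### 4.2 Block Search

A search can do better if it reads several subgames or has more to tune. Block search partitions the subgames into blocks and solves each block jointly under risk quotas. The setting raises the quotas of the $k$ most valuable blocks.

**Theorem 4.2.** *(more inspections and settings) Let $q,k\ge1$ be integers with $qk\le N$. There is a search with $q$ inspections and at most $(24N/(qk))^{4k}$ settings whose share on every public instance with $N$ subgames is at least $\frac19\sqrt{qk/N}$.*

The construction and proof are in Appendix B.2. Taking $k=\lfloor b/(4\log_2(24N))\rfloor$ gives the entry in the table.

## 5 Lower bounds

### 5.1 Games and Opponents

In a **round** with stakes $0\le w^+\le w^-\le1$, P1 secretly chooses *weak* or *trap*. P2 then passes or bets. Passing pays $0$. A bet wins $w^+$ against weak and loses $w^-$ against trap. The subgame starts at P2's decision.

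The blueprint always passes, which is an equilibrium strategy. The opponent always plays weak, and the model is exact. Betting with probability $t$ gives $d_{\rm weak}=-tw^+$ and $d_{\rm trap}=z_S=tw^-$.

In a $C\times L$ **grid game**, P1 publicly picks a row, and the actual opponent does so uniformly. Chance then publicly picks a uniform column. The resulting cell holds a round that is either **live**, with stakes $(1,1)$, or **dead**, with stakes $(0,0)$. The budget is $\varepsilon=1/L$. The data known to a search are the same for all choices of live cells.

Let $W_j$ be the set of live cells in row $j$, and let $t_{ji}$ be the betting probabilities. Call $s_j=\sum_{i\in W_j}t_{ji}$ the **load** of row $j$. The exploitability is $\max_js_j/L$ and the gain is $\sum_js_j/(CL)$. If every row has a live cell, then $\mathrm{OPT}=1/L$, and so
$$\text{safe}\iff\max_js_j\le1,\qquad \frac{\text{gain}}{\mathrm{OPT}}=\frac1C\sum_js_j. \tag{6}$$

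Grid games are public. P2 moves only inside the subgames, so $\mathrm{OPT}$ lies on the whole-game RNR frontier. P1 never moves inside them, so the gain is P2's actual expected payoff. To obtain exactly $N\ge CL$ subgames, we add dead rounds as extra first moves that the opponent never takes.

### 5.2 Comparison of SES with Restricted Nash Response

**Theorem 5.1.** *(SES) For every $N\ge2$, there are public instances with $N$ subgames on which the share of SES is arbitrarily close to $0$. If the opponent must reach all subgames equally often, its worst-case share is at most $1/N$. Both statements remain true when $\alpha$ is drawn secretly in each play from the best distribution for the instance.*

Appendix B.3 gives the example. The second statement shows that removing the normalization by $\hat\pi(S)$ from (1) is not enough to match QES.

### 5.3 Monotone Search

**Theorem 5.2.** *(one level) Let $N\ge4$ and $n=\lfloor\sqrt N\rfloor$. For every monotone search:*

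*(a) There is a grid game with $N$ subgames on which its share is at most $(2n-1)/n^2$.*

*(b) There is a grid game with $N$ subgames on which its share is at most $(3\lceil\log_2n\rceil+1)/n$, even when $\alpha$ is drawn secretly in each play from the best distribution for that game.*

The proof is in Appendix B.4. Together with Theorem 4.1, it shows that the optimal worst-case share of monotone search on public instances is $(2+o(1))/\sqrt N$. When $N$ is a square, the two bounds differ by less than $1/N$.

### 5.4 General Search

The next theorem drops monotonicity and permits inspection of other subgames.

**Theorem 5.3.** *(inspection versus tuning) Let $q,b\ge1$ be integers and $N\ge16qb$. For every search with $q$ inspections and at most $2^b$ settings, there is a grid game with $N$ subgames on which its share is at most*
$$362\sqrt{\frac{qb}{N}}\;\log_2\frac N{qb}.$$

Appendix B.5 contains the proof. The bound depends only on $qb/N$ and vanishes with it. A constant share therefore requires $qb=\Omega(N)$, with no logarithmic loss. The bits may encode any collection of hyperparameters, or any summary computed from the whole game and the model.

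### 5.5 Hidden Information in the Trunk

When hidden information spans several subgames, a risk taken in one can be cancelled in another. Margins do not record this. The next example shows that a search of one subgame cannot capture it with any fixed number of settings.

**Proposition 5.4.** *(hedging) For every $\varepsilon>0$ and every search with one inspection and $K$ settings, there is a non-public instance with budget $\varepsilon$ and two subgames on which its share is at most $8K\varepsilon$. The instance has payoffs in $[-1,1]$, an equilibrium blueprint, an exact model, and $\mathrm{OPT}=1/2$.*

The example is in Appendix B.6.

## 6 Conclusion

On public instances, one monotone exploitation level can secure a $(2+o(1))/\sqrt N$ share of the best safe gain, and no more. QES attains this share, while SES does not. Reading $q$ subgames and tuning $b$ bits improves it by at most a factor $\sqrt{qb}$, up to logarithms.

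These are worst-case ratios. The optimal gain in a grid game is $1/L$, so our results are compatible with small additive losses and with good performance in poker. Our positive results assume that the right setting is supplied, and finding it may require evaluating all subgames. We also do not claim that (4) can be solved efficiently for every trunk. The logarithmic gap between Theorems 4.2 and 5.3 remains open.

## A Algorithm

**Algorithm 1** (QES)

1. Compute the weights (4) once.
2. For the current opponent model, take the largest level $\alpha^*$ whose refinement satisfies $R(z)\le\varepsilon$.
3. Follow the blueprint in the trunk.
4. On reaching $S$, solve (5) at level $\alpha^*$ and play the solution.

## B Proofs

### B.1 Proof of Theorem 4.1

**The weights.** By (2), the certified deficit vectors are those in
$$Z=\Big\{z\ge0:\ \sum_Sa^x_Sz_S\le1\text{ for all }x\Big\}.$$
Every $S$ is reached by some $x$, so all $m_S$ are positive. Put $\langle u,z\rangle=\sum_Sm_Su_Sz_S$, with norm $\|\cdot\|$.

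Differentiating $\sum_S\log m_S$ from $m$ toward $((a_S^x)^2)_S$ gives
$$\sum_S(a^x_S)^2/m_S\le N\quad\text{for all }x. \tag{7}$$
Write $m_S=\sum_x\mu_x(a_S^x)^2$ for a probability vector $\mu$. For $z\in Z$, nonnegativity gives
$$\|z\|^2\le\sum_x\mu_x\Big(\sum_Sa_S^xz_S\Big)^2\le1. \tag{8}$$

**The path.** For $u\ge0$, let $g_S(u)=\max\{\Gamma_S(y):z_S(y)\le u\}$. This function is continuous, concave, nondecreasing and eventually constant, and $g_S(0)\ge0$. Let $\bar u_S$ be its smallest maximizer.

For each $\alpha\in[0,1]$, the function $\alpha g_S(u)-(1-\alpha)m_Su^2$ has a unique maximizer $u_S(\alpha)$ on $[0,\bar u_S]$. This point also maximizes it over $u\ge0$. QES has deficit $u_S(\alpha)$ and gain $g_S(u_S(\alpha))$.

By uniqueness and compactness, $u_S$ is continuous. By (3), it is nondecreasing, and $u_S(0)=0$. Hence QES is monotone, and its certified levels form an interval $[0,\alpha^*]$ with $\alpha^*>0$.

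If $\alpha^*=1$, every subgame attains its largest gain and we are done. Otherwise put $u=u(\alpha^*)$ and $\lambda=(1-\alpha^*)/\alpha^*$. By continuity, $\sum_Sa^x_Su_S=1$ for some $x$.

**The gain.** Fix $v\ge0$. Compare $u_S$ with $u_S+t(v-u_S)$, use concavity, and let $t\downarrow0$. This gives
$$g_S(v)\le g_S(u_S)+2\lambda m_Su_S(v-u_S).$$
Let $G=\sum_Sg_S(u_S)$, and let $z^*\in Z$ be the deficits of an optimal certified refinement. Summing with $v=0$ and with $v=z^*_S$ gives
$$G\ge2\lambda\|u\|^2,\qquad \mathrm{OPT}^c\le G+2\lambda\big(\langle u,z^*\rangle-\|u\|^2\big). \tag{9}$$

Put $h_S=a^x_S/m_S$. Then $\langle h,u\rangle=1$ and $\langle h,z^*\rangle\le1$, and $\|h\|\le\sqrt N$ by (7). The vector $h'=2u/\|u\|^2-h$ is the reflection of $h$ in the line through $u$, so $\|h'\|=\|h\|$. By (8),
$$\frac{2\langle u,z^*\rangle}{\|u\|^2}=\langle h',z^*\rangle+\langle h,z^*\rangle\le\sqrt N+1.$$
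Substituting into (9),
$$\mathrm{OPT}^c\le G+\lambda\|u\|^2(\sqrt N-1)\le\frac{\sqrt N+1}{2}\,G.\qquad\square$$

### B.2 Proof of Theorem 4.2

If $q=N$, the search reads everything and plays optimally. Assume $q<N$.

Weight each leaf of the initial tree by its reach probability under chance and $\sigma_2$. P1's best response value is then a formula with maxima at P1's nodes and sums elsewhere. Its leaves are constants or increasing affine functions of one $z_S$, and each variable occurs once. Make all gates binary.

**Blocks.** Call a node *heavy* if more than $q$ variables lie below it. There are at most $N/q$ heavy nodes with no heavy child, and fewer with two heavy children. The remaining heavy nodes form at most $2N/q$ maximal paths, and each has one light child.

Cut each path greedily into segments whose light children contain at most $q$ variables in total. Two consecutive segments together contain more than $q$. A path with $v$ such variables therefore has at most $2v/q+1$ segments, giving at most $4N/q$ segments overall.

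The blocks are these segments and the children of the heavy nodes that have no heavy child. They partition the variables, each holds at most $q$ of them, and their number is $n\le6N/q$.

A subtree block computes one convex nondecreasing function of its variables. By induction along the path, a segment maps the value $v$ entering from below to $\max\{F_1,v+F_2\}$. Here $F_1,F_2$ are convex nondecreasing functions of its own variables, and $F_1$ is absent if the segment has no maximum gate. Altogether we have $D\le2n$ functions $F$.

**Quotas.** For $c\in\mathbb R_+^D$, replace each $F(z)$ in the formula by $F(0)+c_F$. Let $P$ be the set of $c$ for which the root value rises by at most $\varepsilon$. The root value is continuous, convex and nondecreasing in $c$, and unbounded in each coordinate. So $P$ is compact, convex and closed downward in $\mathbb R_+^D$. It contains a positive vector because $\varepsilon>0$.

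Given $c$, the search reads the block $B$ of the current subgame. It maximizes the block's total gain subject to $F(z)-F(0)\le c_F$ for the functions of $B$, with a fixed tie-breaking rule. Call this gain $G_B(c)\ge0$. If $c\in P$, the resulting refinement is safe. The function $G_B$ is nondecreasing and depends only on the quotas of $B$. Mixing with the blueprint shows that
$$G_B(tc)\ge t\,G_B(c)\qquad(0\le t\le1). \tag{10}$$

Let $c^\circ$ maximize $\prod_Fc_F$ on $P$. A setting is a vector $\kappa\in\mathbb Z_{\ge0}^D$ with sum at most $D$ and at most $2k$ nonzero entries. It prescribes the quotas $c_F=(1+\kappa_F)c_F^\circ/2$. With $\bar D=\lfloor12N/q\rfloor\ge\max\{D,2k\}$, the number of settings is at most
$$\binom{\bar D}{2k}\binom{\bar D+2k}{2k}\le\Big(\frac{e^2\bar D^2}{2k^2}\Big)^{2k}\le\Big(\frac{24N}{qk}\Big)^{4k}.$$

**A good setting.** Let $c^*\in P$ list the increments $F(z)-F(0)$ of an optimal refinement. Put $\gamma_B=G_B(c^*)$, so that $\sum_B\gamma_B\ge\mathrm{OPT}$. First-order optimality of $c^\circ$ gives $\sum_Fc^*_F/c_F^\circ\le D$. Let $\rho_B$ be the maximum of $1$ and the ratios $c_F^*/c_F^\circ$ of block $B$. Then $\sum_B\rho_B\le n+D\le3n$.

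Select the $k$ blocks with the largest $\gamma_B$, or all blocks if $n<k$. Set $\kappa_F=\lfloor c^*_F/c^\circ_F\rfloor$ on these blocks and $\kappa_F=0$ elsewhere. This is a setting. Its quotas satisfy $c\le(c^\circ+c^*)/2$, so it is safe. By (10), a selected block gains at least $\gamma_B/2$, and any other block gains at least $\gamma_B/(2\rho_B)$.

Let $T>0$ and $Q$ be the sums of $\gamma_B$ over the selected and the other blocks. Each other block has $\gamma_B\le T/k$. By Cauchy–Schwarz,
$$\sum_{\text{other}}\frac{\gamma_B}{\rho_B}\ge\frac kT\sum_{\text{other}}\frac{\gamma_B^2}{\rho_B}\ge\frac{kQ^2}{3nT}.$$
Twice the total gain is therefore at least
$$T+\frac{kQ^2}{3nT}\ge\sqrt{T^2+\frac{kQ^2}{3n}}\ge\frac{T+Q}{\sqrt{1+3n/k}}.$$
Finally, $1+3n/k\le19N/(qk)$ and $2\sqrt{19}<9$. $\square$

### B.3 Proof of Theorem 5.1

Fix $\beta,\delta\in(0,1)$ and set $\varepsilon=\delta$. P1 publicly picks one of $N$ rounds. Round $1$ has stakes $(1,1)$, and the others have stakes $(\delta(1-\delta),\delta)$. The opponent picks round $1$ with probability $\beta$ and otherwise picks another round uniformly.

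The exploitability is $\max\{t_1,\delta t_2,\dots,\delta t_N\}$. Taking $t_1=\delta$ and all other $t_j=1$ shows that $\mathrm{OPT}\ge\delta(1-\delta)$.

In each round, SES maximizes $t\,(\alpha w^+-(1-\alpha)w^-)$. If $t_j>0$ for some $j>1$, then $\alpha(1-\delta)\ge1-\alpha$. It follows that $\alpha>1-\alpha$, which forces $t_1=1$. Hence $t_j\le t_1$ for every level and every tie-breaking rule, and also after averaging over $\alpha$.

Safety now forces all $t_j\le\delta$, so the gain is at most $\beta\delta+\delta^2$. The share is at most $(\beta+\delta)/(1-\delta)$. Let $\delta\to0$, with $\beta=\delta$ for the first statement and $\beta=1/N$ for the second. $\square$

### B.4 Proof of Theorem 5.2

Take $C=L=n$ and $M=\lceil\log_2n\rceil$. Let $t_{ji}(\alpha)$ be the betting probability in cell $(j,i)$ when that cell is live. It is nondecreasing in $\alpha$ and does not depend on the other cells. For $r=0,\dots,M$, let
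$$A_r=\Big\{\alpha:\ \sum_{i=1}^nt_{ji}(\alpha)\le2^r\text{ for all }j\Big\}.$$
In particular, $A_M=[0,1]$. Each row's condition defines an initial segment of $[0,1]$. Such segments are nested, so $A_r$ is defined by the condition of a single row $j_r$.

Let $t^r_{ji}=\sup_{\alpha\in A_r}t_{ji}(\alpha)$, or $0$ if $A_r$ is empty. By monotonicity, $\sum_it^r_{ji}\le2^r$ for all $j$.

**(a)** Make all of row $j_0$ live. In every other row, make only a cell with the smallest $t^0_{ji}$ live. A safe level must lie in $A_0$. At such a level, row $j_0$ has load at most $1$ and every other row has load at most $1/n$. By (6), the share is at most $(1+(n-1)/n)/n=(2n-1)/n^2$.

**(b)** Define
$$T_{ji}=t^0_{ji}+\sum_{r=1}^M2^{1-r}t^r_{ji},$$
so that $\sum_iT_{ji}\le2M+1$. Make all of rows $j_0,\dots,j_{M-1}$ live. In every other row, make only a cell with the smallest $T_{ji}$ live.

For a safe distribution of $\alpha$ and $r<M$, Markov's inequality in row $j_r$ gives $\Pr[\alpha\notin A_r]\le2^{-r}$. Splitting by the first $r$ with $\alpha\in A_r$ yields $\mathbb E\,t_{ji}(\alpha)\le T_{ji}$. The full rows contribute load at most $M$, and the others contribute at most $2M+1$ together. Apply (6). $\square$

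### B.5 Proof of Theorem 5.3

Let $M\ge1$ be the largest integer with $4qb\cdot4^M\le N$. Take
$$C=b\,2^M,\qquad L=4q\,2^M,\qquad\eta=\frac1{32M}.$$
Draw the rows independently. In each, choose $r\in\{1,\dots,M\}$ with probability $p_r=2^{-r}/M$, and $r=0$ with the remaining probability $p_0$. The live set is a uniform subset of size $2^r$. Write $\mu$ for this law. Since
$$\sum_rp_r2^r\le2, \tag{11}$$
each cell is live with probability at most $2/L$.

We first show that load in one row comes with a risk of overloading that row.

**Lemma B.1.** *Let $V$ be the live set of one random row. Suppose that each $i\in V$ runs a randomized procedure that inspects at most $q$ cells of the row and then decides whether to bet. Let $s(V)$ be the sum of the betting probabilities, and put $\psi=\eta\min\{s,2\}-\mathbf 1[s>2]$. Then $\mathbb E\,e^\psi\le1+16\eta\,2^{-M}$.*

**Proof.** Conditional on $|V|=2^r$, let $f_r=\mathbb E\min\{s,2\}$ and $u_r=\Pr[s>2]$. Let $U=\Pr[s>2]$ unconditionally.

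Fix $r<M$. Draw a uniform pair $V\subset V'$ of sizes $2^r$ and $2^{r+1}$. For $i\in V$, consider the probability that its run on $V$ bets without inspecting a cell of $V'\setminus V$. Let $\xi$ be the sum of these probabilities, so $0\le\xi\le s(V)$.

Given $V$ and the coins of a run, the run meets $V'\setminus V$ with probability at most
$$\frac{q2^r}{L-2^r}\le2^{r-M-1}=:\delta_r.$$
Hence $\mathbb E[\xi\mid V]\ge(1-\delta_r)s(V)$. When $s(V)>0$, concavity gives $\min\{\xi,2\}\ge\frac{\xi}{s(V)}\min\{s(V),2\}$. Therefore
$$\mathbb E\min\{\xi,2\}\ge(1-\delta_r)f_r.$$

Every run counted by $\xi$ also bets on $V'$. Given $V'$, the set $V$ is a uniform half of it, so $\mathbb E[\xi\mid V']\le s(V')/2$. Thus
$$\mathbb E[\min\{\xi,2\}\mid V']\le\min\{s(V')/2,\,2\}\le\tfrac12\min\{s(V'),2\}+\mathbf 1[s(V')>2].$$
Combining the two estimates,
$$(1-\delta_r)\,2^{-r}f_r\le2^{-(r+1)}f_{r+1}+2^{-r}u_{r+1}.$$

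Since $\sum_{r<M}\delta_r<1/2$, we have $\prod_{r<M}(1-\delta_r)\ge1/2$. Iterating gives, for every $r\le M$,
$$2^{-r}f_r\le2\Big(2^{-M}f_M+2\sum_{l=1}^M2^{-l}u_l\Big)\le4\,(2^{-M}+MU).$$
By (11), $\mathbb E\min\{s,2\}\le8(2^{-M}+MU)$.

Finally, $e^v\le1+2v$ on $[0,1]$ and $1-e^{-1}\ge1/2$. So $e^\psi\le1+2\eta\min\{s,2\}-\frac12\mathbf 1[s>2]$. Take expectations. The terms in $U$ cancel because $16\eta M=1/2$. $\square$

**Fixing a setting.** Suppose that on every game in the support of $\mu$, some safe setting has total load above $181Mb$. Then one setting does so on an event $E$ with $\mu(E)\ge2^{-b}$. Fix this setting and let $\nu=\mu(\cdot\mid E)$.

**Removing correlations.** Choose a largest set $X$ of rows for which some assignment $w$ satisfies
$$\nu(W_X=w)\ge2^{|X|}\mu(W_X=w)>0.$$
The empty set qualifies. Since $\nu\le2^b\mu$, we have $|X|\le b$.

Let $\mu'$ and $\nu'$ be $\mu$ and $\nu$ conditioned on $W_X=w$. Then $\nu'=\mu'(\cdot\mid E)$ and $\mu'(E)\ge2^{|X|}\mu(E)\ge2^{-b}$. By maximality of $X$, distinct rows $j,k\notin X$ satisfy
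$$\nu'(W_j=V,\,W_k=V')\le4\,\mu(W_j=V)\,\mu(W_k=V'). \tag{12}$$

**Removing inspections across rows.** For $j\notin X$, simulate the search from each live cell of row $j$. Answer inspections truthfully in row $j$, according to $w$ in the rows of $X$, and with "dead" elsewhere. The simulated load $\tilde s_j$ depends only on $W_j$, and Lemma B.1 applies to it. Let $\psi_j$ be the corresponding variable.

Let $H_j$ count the cells outside the rows $X\cup\{j\}$ that a simulated run inspects and that are actually live, summed over the runs of row $j$ and averaged over their coins. A real run and its simulation agree unless the simulation inspects such a cell. Hence
$$|s_j-\tilde s_j|\le H_j. \tag{13}$$
The variable $H_j$ is a sum of nonnegative terms, each depending on $W_j$ and one other row. With independent rows, its mean is at most $2\cdot q\cdot2/L=2^{-M}$ by (11). So (12) gives
$$\mathbb E_{\nu'}\sum_{j\notin X}H_j\le4C\,2^{-M}=4b. \tag{14}$$

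**Summing over rows.** The rows outside $X$ are independent under $\mu'$. Jensen's inequality, the bound $\nu'\le2^b\mu'$, and Lemma B.1 give
$$\mathbb E_{\nu'}\sum_{j\notin X}\psi_j\le\ln\Big(2^b\prod_{j\notin X}\mathbb E_{\mu'}e^{\psi_j}\Big)\le b+16\eta b. \tag{15}$$

On $E$, every $s_j$ is at most $1$. By (13), $\mathbf 1[\tilde s_j>2]\le H_j$, and
$$s_j\le\min\{\tilde s_j,2\}+H_j\le\frac{\psi_j+H_j}{\eta}+H_j.$$
The rows of $X$ contribute at most $b$. By (14) and (15),
$$\mathbb E_{\nu'}\sum_js_j\le b+(32M+16)b+4(32M+1)b\le181Mb.$$
This is a contradiction, since $\nu'$ is supported on $E$.

By (6), the share on some game is therefore at most $181M\,2^{-M}$. The choice of $M$ gives $2^{-M}<4\sqrt{qb/N}$ and $M\le\frac12\log_2(N/(qb))$, which proves the theorem. $\square$

### B.6 Proof of Proposition 5.4

Fix $s\in[0,1]$. P1 secretly chooses either *weak* or a vector $h\in\{\pm e_1,\pm e_2\}\subset\mathbb R^2$. A fair public coin then selects $S_1$ or $S_2$. P2 may pass for payoff $0$ in either subgame, and has the following alternatives.

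- In $S_1$, P2 may bet. This pays $1$ against weak and $(1,s)\cdot h$ against $h$.
- In $S_2$, P2 may choose $w\in\{\pm1\}^2$. This pays $0$ against weak and $w\cdot h$ against $h$.

The blueprint passes, and the opponent plays weak. The game has value $0$, because P1 can choose $h$ uniformly.

Let $t$ be the betting probability in $S_1$. Let $\bar w\in[-1,1]^2$ be the mean vector in $S_2$, counting a pass as $0$. The gain is $t/2$ and the exploitability is $\frac12\|t(1,s)+\bar w\|_\infty$. Taking $t=1$ and $\bar w=-(1,s)$ shows that $\mathrm{OPT}=1/2$.

A search in $S_2$ cannot see $s$, so the setting determines $\bar w$. Suppose that for each of the $K+1$ values $s\in\{0,1/K,\dots,1\}$, some safe setting has $t>8K\varepsilon$. Two values $s\ne s'$ must use the same setting. Their betting probabilities $t,t'$ then satisfy $\|t(1,s)-t'(1,s')\|_\infty\le4\varepsilon$. Hence
$$t/K\le t\,|s-s'|\le|ts-t's'|+s'|t-t'|\le8\varepsilon,$$
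which contradicts $t>8K\varepsilon$. $\square$
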